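# Lower Bounds on the Number of Tilts in Two Part Codes on a Fiber Bundle of Local Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two part codes whose hypotheses are local exponential tilts of a $K$-parameter family are analyzed. Miyamoto, Barron and Takeuchi use $2K^2+1$ tilts to bring the regret within a constant overhead of the minimax value. We ask how many linearly independent tilts are needed. Regret is taken over strings with an interior maximum likelihood estimate, as the sample size $n$ tends to infinity.

For families with bounded log likelihood derivatives and nonsingular Fisher information, one fixed tilt of order $1/n$ already gives their overhead, which is linear in $K$. The full bundle allows an overhead of at most $\frac32\log K+O(\log\log K)$. Our main result is a lower bound. For an explicit mixture family, every code on the bundle whose tilts span $m$ dimensions has overhead at least
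$$\tfrac52\log K-\tfrac12\log(m+K^{4/3})-O(\log\log K).$$
For this family and large $K$, matching the full bundle therefore takes $K^2/\mathrm{polylog}\,K$ independent tilts. The proof rests on a density bound for point sets that cover space in many Euclidean metrics at once.

## I. Introduction

The worst case regret of two part codes is studied. Such a code describes a density first, and then describes the data $x^n$ with its help. When the first part is weighted by a factor $\alpha>1$, a regret bound yields a risk bound for the corresponding MDL estimator [2], [3]. For a regular $K$-parameter family with Fisher information $J$, the benchmark is the minimax regret over all codes [4], [5],
$$\frac K2\log\frac n{2\pi}+\log\int_\Theta|J(\theta)|^{1/2}d\theta+o(1).$$
We write the worst case regret of a two part code as
$$\alpha\Big(\frac K2\log\frac n{2\pi\alpha}+\log\int_\Theta|J(\theta)|^{1/2}d\theta+\Delta\Big)\tag{1}$$
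and call $\Delta$ its *overhead*.

For exponential families, Grünwald's rectangular quantization [3] has overhead $\frac K2\log\frac{\pi e}2+o(1)$. In other families the empirical Fisher information $\hat J$ differs from $J$, so the data determine the metric in which quantization error is measured. Miyamoto, Barron and Takeuchi [1] recover Grünwald's bound by tilting each density with the entries of $V=J^{-1/2}\hat JJ^{-1/2}-I$. The device was developed for Bayes mixtures by Takeuchi and Barron [5]. The $2K^2+1$ tilts of [1] span a space of dimension $N=K(K+1)/2$.

There is good reason to suspect that one direction is enough. Volume counts involve $V$ only through $\log|I+V|$, which is at most $\operatorname{tr}V$. Indeed, under a bounded derivative assumption, we show that the bound of [1] holds when every codeword carries the same small tilt in the direction $\operatorname{tr}V$.

The main purpose of this paper is to show that the suspicion is false for the best codes on the bundle. For an explicit mixture family, on strings with an interior maximum likelihood estimate, we obtain the following bounds on the least overhead as $n\to\infty$. Terms $O(\log\log K)$ are omitted.

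| Dimension spanned by the tilts | Lower bound | Upper bound |
|---|---|---|
| $1$ | $\frac{11}6\log K$ | $\frac52\log K$ |
| $K^{2-\delta}$, with $0<\delta\le\frac23$ | $\frac{3+\delta}2\log K$ | $\frac52\log K$ |
| $N$ | $\frac32\log K$ | $\frac32\log K$ |

The lower bounds allow any quantization, any code lengths and tilts of any size. Thus the number of tilts in [1] cannot be reduced by more than a polylogarithmic factor without losing part of what the bundle offers.

The reason is geometric. Space can be covered by equal balls with density $O(K\log K)$ [6], and density of order $K$ is necessary [7]. These classical results suggest the last row of the table. Suppose now that the same centers and radius must also cover in every metric $I+V$ with $V$ traceless and of Frobenius norm at most $1/2$. All these ellipsoids have at least the volume of the ball. We prove that the density must nevertheless be at least of order $K^{4/3}/\log^5K$.

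Two recent works are close in spirit. Harbuzova, Ordentlich and Polyanskiy [8] construct codebooks that serve all quadratic distortions with a bounded loss per coordinate. That is an upper bound, on a scale at which logarithmic terms are invisible. Klartag [9] exploits the $N$ degrees of freedom of an ellipsoid to find lattice-free ellipsoids of large volume. Here a large volume does not suffice, because the radius must be large at fixed trace.

Our proof uses stochastic localization, due to Eldan [10], and a two-replica computation of the kind familiar from spin glasses. The upper bounds use Rogers' random covering [6] and randomized rounding, which appears in MDL theory in [11]. Shifts of order $1/n$ out of a model are known in prediction [12], [13].

## II. Two Part Codes on the Fiber Bundle

Throughout, $K\ge3$, logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line. Let $\mathbb S$ be the space of symmetric $K\times K$ matrices, with Frobenius inner product $\xi\cdot V$ and norm $\|V\|$. The orthogonal projection onto a subspace $W\subset\mathbb S$ is $P_W$.

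Let $\Theta\subset\mathbb R^K$ be compact and convex with nonempty interior, and let $p_\theta(x^n)=\prod_tp_\theta(x_t)$. Put
$$\hat J(\theta;x^n)=-\tfrac1n\nabla^2\log p_\theta(x^n),\qquad J(\theta)=\mathrm E_\theta\hat J(\theta;X).$$

**Assumption 1.** The family is defined on a compact convex neighborhood $\Theta^+$ of $\Theta$. There, the first three derivatives of $\log p_\theta(x)$ in $\theta$ are continuous and bounded uniformly in $(\theta,x)$, and $J$ is positive definite.

Mixtures of linearly independent densities with all weights at least $\tau>0$, the main example of [1], satisfy this assumption.

The bundle of [1] consists of the densities
$$\bar p_{\theta,\xi}(x)=p_\theta(x)\exp\big(\xi\cdot V(\theta;x)-\psi_\theta(\xi)\big),\qquad \xi\in\mathbb S,$$
where $V(\theta;x^n)=J(\theta)^{-1/2}\hat J(\theta;x^n)J(\theta)^{-1/2}-I$ and $\psi_\theta$ is the log normalizer. Since $\mathrm E_\theta V=0$, both $\psi_\theta$ and its gradient vanish at $0$.

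Fix $\alpha\ge1$. A *two part code on the bundle* is a countable list of pairs $(\theta_i,\xi_i)\in\Theta^+\times\mathbb S$ with lengths $L_i$ satisfying $\sum_ie^{-L_i}\le1$. Its regret is
$$\sup_{x^n:\ \hat\theta\in\Theta^\circ}\ \inf_i\Big(\log\frac{p_{\hat\theta}(x^n)}{\bar p_{\theta_i,\xi_i}(x^n)}+\alpha L_i\Big),$$
where $\hat\theta$ maximizes the likelihood over $\Theta$. The restriction to interior $\hat\theta$ is that of [1, Theorem 3]. It only strengthens a lower bound.

The *tilt rank* of the code is the dimension of the linear span of the $\xi_i$. It is at most the number of distinct tilts. Let $\Delta_n(m)$ be the infimum of the overhead (1) over codes of tilt rank at most $m$. The code of [1] has tilt rank $N$. With its best cell size, the bound proved there is $\Delta\le\frac K2\log\frac{\pi e}2+o(1)$.

## III. Construction of Two Part Codes with Few Tilts

Let $W$ be a space of traceless symmetric matrices. Call a periodic set $\mathcal Z\subset\mathbb R^K$ *adapted to $W$* if there is a constant $r_0$ with the following property. For every $z\in\mathbb R^K$ and every positive semidefinite $Q\in\mathbb RI+W$, some $z'\in\mathcal Z$ satisfies
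$$|z-z'|\le r_0,\qquad (z-z')^TQ(z-z')\le\operatorname{tr}Q.\tag{2}$$
Let $v_K$ be the volume of the ball of radius $\sqrt K$. By Stirling's formula, $v_K\asymp(2\pi e)^{K/2}/\sqrt K$.

**Proposition 1.** The lattice $2\mathbb Z^K$ is adapted to every such $W$. There is also an adapted set with at most $C(K+\dim W)(\log K)/v_K$ points per unit volume.

The proof is in Section V.

**Theorem 1.** Suppose Assumption 1 holds.

(a) There are codes with overhead at most $\frac K2\log\frac{\pi e}2+o(1)$ in which every codeword has the tilt $\xi=\frac\alpha{2n}I$.

(b) For $1\le m\le N$,
$$\limsup_{n\to\infty}\Delta_n(m)\le\tfrac12\log K+\log(K+N-m)+\log\log K+C.$$

*Proof.* Choose orthonormal traceless matrices $E_1,\dots,E_{m-1}\in\mathbb S$. Let $W$ be the orthogonal complement of these matrices and $I$. Take a set $\mathcal Z$ adapted to $W$, with $\varrho$ points per unit volume.

Cut $\Theta$ into cells by a cubic grid of side $n^{-1/4}$, and choose a point $\theta_0$ in each cell. As base points use those members of
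$$\theta_0+\sqrt{\alpha/n}\,J(\theta_0)^{-1/2}\mathcal Z$$
whose distance from the cell is at most a sufficiently large multiple of $n^{-1/2}$. For large $n$ they lie in $\Theta^+$. Their total number is at most
$$(1+o(1))\,\varrho\,(n/\alpha)^{K/2}\int_\Theta|J|^{1/2}d\theta.$$
Encode the base point uniformly. Give the tilt $\frac\alpha{2n}I$ probability $1-1/n$, and divide the rest equally among the tilts $\pm n^{-1/3}E_k$, if there are any.

Let $\hat\theta$ be interior, so that $Q=I+V(\hat\theta;x^n)\succeq0$. Write $\hat\theta=\theta_0+\sqrt{\alpha/n}\,J(\theta_0)^{-1/2}z$. If $\theta$ is the base point corresponding to $z'$ and $|z-z'|\le r_0$, then uniformly in $x^n$,
$$\log\frac{p_{\hat\theta}(x^n)}{p_\theta(x^n)}=\frac\alpha2(z-z')^TQ(z-z')+o(1),\qquad V(\theta;x^n)=Q-I+O(n^{-1/2}).$$
Also $\psi_\theta(\xi)=O(\|\xi\|^2)$.

Suppose $|E_k\cdot Q|>n^{-1/4}$ for some $k$. Then one of the tilts $\pm n^{-1/3}E_k$ raises the log likelihood by at least $n^{5/12}-O(n^{1/3})$. The regret on this string is negative for large $n$.

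Otherwise the matrix
$$Q'=Q-\sum_k(E_k\cdot Q)E_k+mn^{-1/4}I$$
lies in $\mathbb RI+W$ and satisfies $Q'\succeq Q$. Applying (2) to $Q'$ gives a quantization loss of at most $\frac\alpha2\operatorname{tr}Q+o(1)$. The tilt $\frac\alpha{2n}I$ gains $\frac\alpha2(\operatorname{tr}Q-K)+o(1)$. The net loss is at most $\alpha K/2+o(1)$.

Hence the overhead is at most $\log\big(\varrho(2\pi e)^{K/2}\big)+o(1)$. The first set of Proposition 1 with $m=1$ gives (a), and the second gives (b). ∎

## IV. Lower Bound for Simultaneous Covers

Let $W$ be any subspace of $\mathbb S$. Consider centers $z_i\in\mathbb R^K$ with levels $\ell_i\in[0,4K]$, periodic under a cubic lattice, with finitely many centers per period. We call them a *$W$-cover* if for every $z\in\mathbb R^K$ and every $V\in W$ with $\|V\|\le\frac12$, there is an $i$ with
$$\tfrac12(z-z_i)^T(I+V)(z-z_i)\le\ell_i.\tag{3}$$
If the period cube has volume $\omega$, the *cost* of the cover is
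$$\kappa=(2\pi)^{K/2}\,\omega^{-1}\sum_{i\text{ in one period}}e^{\ell_i}.$$

**Theorem 2.** If $W$ has codimension at most $m\le N$, every $W$-cover satisfies
$$\kappa\ \ge\ \frac{c\,K^{5/2}}{(m+K^{4/3})^{1/2}\log^5K}.$$

*Remark.* When all levels equal $K/2$, the density of the covering by balls is of order $\kappa/\sqrt K$. Taking $W$ to be the traceless matrices gives the density bound stated in the introduction.

The idea is as follows. A $W$-cover admits a randomized encoder whose covariance is nearly constant along $W$. This encoder chooses among roughly $\kappa/\sqrt K$ centers. We show that the covariance of so few points must fluctuate, however the centers are arranged.

Put
$$\beta=\log K,\qquad g_i(z)=\tfrac12|z-z_i|^2-\ell_i,\qquad S(z)=\sum_ie^{-g_i(z)}.$$
Let $Z$ be uniform on the period cube. Then $S\ge1$ by (3), and $\mathrm ES(Z)=\kappa$. In particular $\kappa\ge1$. We may therefore assume, here and in the lemmas below, that $K$ is large and $\kappa\le K^3$. Markov's inequality then gives
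$$\mathrm E\log^2S(Z)\le C\beta^2.\tag{4}$$

We need three lemmas, which are proved in Section V. The first provides the encoder.

**Lemma 1.** There are probability vectors $\lambda(z)=(\lambda_i(z))_i$ with positive entries, equivariant under the period translations, with the following properties. Let $\mu(z)$ and $\Gamma(z)$ be the mean and covariance of $z_i$ under $\lambda(z)$, and let $H(z)$ be the entropy of $\lambda(z)$. Then
$$\sum_i\lambda_ig_i\le H/\beta,\qquad \sum_i\lambda_i|g_i|+\|P_W\Gamma\|+|\mu-z|^2\le C\log S,\tag{5}$$
$$D(\lambda(z)\|\lambda(z'))+D(\lambda(z')\|\lambda(z))\le2\beta|z-z'|^2,\tag{6}$$
$$\mathrm EH(Z)\le\log(C\beta\kappa/\sqrt K).\tag{7}$$

Next we smooth the encoder. For a standard normal vector $G$, define
$$\nu_i(t,z)=\mathrm E\lambda_i(z+\sqrt t\,G),\qquad\sigma_i(t,z)=\nabla_z\log\nu_i(t,z).$$

**Lemma 2.** For all $t>0$ and all $z$,
$$\sum_i\nu_i\sigma_i\sigma_i^T\preceq2\beta I.\tag{8}$$
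Draw $\iota$ from $\nu(t,Z)$, and put $Y=z_\iota-Z$ and $\mathcal E(t)=\mathrm E|\sigma_\iota(t,Z)-Y/(1+t)|^2$. Then
$$\int_0^\infty\mathcal E(t)\,dt\le6\beta.\tag{9}$$
For $t\le1$, there is a coupling with $\mathrm E|Y-\sqrt{1+t}\,G|^2\le12\beta$.

The last lemma is a stable form of the convexity of exponential functions. Define
$$\mathcal Lf=f(1)-\int_0^1(6v-2)f(v)\,dv.$$
This functional vanishes on constants, and $|\mathcal Lf|\le5\sup|f|$.

**Lemma 3.** For every real $r\ne0$ and every absolutely continuous $f$ on $[0,1]$,
$$\mathcal L(f^2)\ \ge\ \tfrac12f(1)^2\,\mathbf 1\{r\ge8\}-C\int_0^1(f-f'/r)^2dv.$$

*Proof of Theorem 2.* Set
$$M=(m+K^{4/3})^{1/2},\qquad T=\beta^2K/M.$$
For large $K$ we have $K^{2/3}\le M\le K$ and $64\le\beta^2\le T\le M/\beta$. By (9), we can choose $t_1\in[T/K,2T/K]$ with $\mathcal E(t_1)\le6M/\beta$. Note that $t_1\le1$.

Let $(X_s)_{0\le s\le t_1}$ be a Brownian motion with $X_0$ uniform on the period cube. Each $X_s$ is uniform modulo the period. Write
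$$\pi_i(s)=\nu_i(t_1-s,X_s),\qquad\sigma_i(s)=\sigma_i(t_1-s,X_s).$$
Given the path, draw $\iota$ from $\lambda(X_{t_1})$. Then $\pi(s)$ is the conditional law of $\iota$ given the path up to time $s$, and Itô's formula gives $d\pi_i=\pi_i\sigma_i\cdot dX_s$. The vector $Y=z_\iota-X_0$ has the law described in Lemma 2 at $t=t_1$.

*Part I (the second moment is nearly constant).* Define
$$a_i=(z_i-X_0)\mathbf 1\{|z_i-X_0|\le8\sqrt K\},\qquad A_s=\sum_i\pi_i(s)a_ia_i^T.$$
Only finitely many $a_i$ are nonzero, and $A_s$ is a bounded martingale. Let $u=X_{t_1}-X_0$, so that $\mathrm E|u|^4\le CT^2$.

Suppose $|z_i-X_0|>8\sqrt K$. Either $|z_i-X_0|\le2|u|$, or $|z_i-X_{t_1}|\ge|z_i-X_0|/2>4\sqrt K$. In the second case, $\ell_i\le4K$ gives $|z_i-X_0|^2\le16g_i(X_{t_1})$. Hence by (5),
$$\sum_i\pi_i(t_1)|z_i-X_0-a_i|^2\le C\big(\log S(X_{t_1})+|u|^2\big).\tag{10}$$
Without truncation, $A_{t_1}$ would equal $\Gamma+(\mu-X_0)(\mu-X_0)^T$, with $\Gamma$ and $\mu$ evaluated at $X_{t_1}$. So (4), (5) and (10) give
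$$\mathrm E\|P_W(A_{t_1}-A_0)\|^2\le\mathrm E\|P_WA_{t_1}\|^2\le CT^2.$$

Let $U=W^\perp$. By (8) and the Cauchy–Schwarz inequality, $|\sum_i\pi_if_i\sigma_i|^2\le2\beta\sum_i\pi_if_i^2$ for real numbers $f_i$. Apply this to each coordinate of $P_U(a_ia_i^T)$. The Itô isometry yields
$$\mathrm E\|P_U(A_{t_1}-A_0)\|^2\le2\beta t_1\,\mathrm E\|P_U(a_\iota a_\iota^T)\|^2.$$
Let $\bar y$ be the point nearest to $y$ in the ball of radius $8\sqrt K$. The function $\chi(y)=\|P_U(\bar y\bar y^T)\|$ is $16\sqrt K$-Lipschitz and is at most $\|P_U(yy^T)\|$. Moreover
$$\mathrm E\|P_U(GG^T)\|^2=\|P_UI\|^2+2\dim U\le K+2m.$$
The coupling of Lemma 2 therefore gives
$$\mathrm E\|P_U(a_\iota a_\iota^T)\|^2\le\mathrm E\chi(Y)^2\le C(m+\beta K)\le CM^2.$$
Since $K^2\le M^3$, we conclude that for all $s\le t_1$,
$$\mathrm E\|A_s-A_0\|^2\le C(T^2+\beta TM^2/K)\le C\beta^4M.\tag{11}$$

*Part II (fixed vectors approximate the scores).* With $t=t_1-s$,
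$$\frac{z_\iota-X_s}{1+t}-a_\iota=\frac{(Y-a_\iota)-(X_s-X_0)-ta_\iota}{1+t}.$$
Each of the three terms in the numerator has mean square at most $CT$, the first by (10). Thus
$$\mathrm E|\sigma_\iota(s)-a_\iota|^2\le C\big(\mathcal E(t_1-s)+T\big).\tag{12}$$

Let $\Pi$ be the spectral projection of $A_0$ for the eigenvalues above $8\beta$. Put
$$b_i=(I-\Pi)a_i,\qquad B_s=\sum_i\pi_i(s)b_ib_i^T=(I-\Pi)A_s(I-\Pi).$$
The $b_i$ depend only on $X_0$. So $B_s$ is a martingale, and
$$B_0\preceq8\beta I,\qquad\mathrm E\|B_s-B_0\|^2\le C\beta^4M.\tag{13}$$
At $s=0$, inequality (8) gives
$$\operatorname{tr}(\Pi A_0)=\sum_i\pi_i|\Pi a_i|^2\le4\beta\operatorname{rank}\Pi+2\sum_i\pi_i|\sigma_i-a_i|^2.$$
The first term on the right is at most $\frac12\operatorname{tr}(\Pi A_0)$. By (12) and the choice of $t_1$,
$$\mathrm E|a_\iota-b_\iota|^2\le CM/\beta.\tag{14}$$
Write $e_i(s)=\sigma_i(s)-b_i$. Then (9), (12) and (14) imply
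$$\frac1{t_1}\int_0^{t_1}\mathrm E|e_\iota(s)|^2ds\le CM/\beta.\tag{15}$$

*Part III (the inner products are also close).* Define
$$R_s=\sum_{i,j}\pi_i\pi_j(\sigma_i\cdot\sigma_j-b_i\cdot b_j)^2,\qquad\Sigma_s=\sum_i\pi_ie_ie_i^T.$$
We have $\sigma_i\cdot\sigma_j-b_i\cdot b_j=e_i\cdot\sigma_j+\sigma_i\cdot e_j-e_i\cdot e_j$. So (8) gives
$$R_s\le12\beta\operatorname{tr}\Sigma_s+3\|\Sigma_s\|^2.$$
By (8) and (13),
$$\Sigma_s\preceq4\beta I+2B_s\preceq20\beta I+2(B_s-B_0).$$
Taking the inner product with $\Sigma_s\succeq0$ and using $2xy\le x^2/2+2y^2$, we obtain
$$\|\Sigma_s\|^2\le40\beta\operatorname{tr}\Sigma_s+4\|B_s-B_0\|^2.$$
With (13) and (15), this shows
$$\frac1{t_1}\int_0^{t_1}\mathrm ER_s\,ds\le C\beta^4M.\tag{16}$$

*Part IV (two independent draws rarely coincide).* Condition on $X_0$, and fix a pair $(i,j)$ with $k=b_i\cdot b_j\ne0$. The function $w(s)=\mathrm E[\pi_i(s)\pi_j(s)\mid X_0]$ is positive. By Itô's formula it is absolutely continuous, with
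$$w'(s)=\mathrm E[\pi_i\pi_j\,\sigma_i\cdot\sigma_j\mid X_0].$$
The integrand is bounded because of (8).

Apply Lemma 3 to $f(v)=|k|\sqrt{w(t_1v)}$ and $r=t_1k/2$. By the Cauchy–Schwarz inequality,
$$(f-f'/r)^2=\frac{(w'-kw)^2}w\le\mathrm E\big[\pi_i\pi_j(\sigma_i\cdot\sigma_j-k)^2\mid X_0\big].$$
Summed over the pairs, the functions $f(v)^2$ give $\mathrm E[\|B_{t_1v}\|^2\mid X_0]$. A diagonal pair with $|b_i|^2\ge K/4$ has $r\ge T/8\ge8$.

Let $\mathcal G$ be the event $|b_\iota|^2\ge K/4$. Sum the inequalities of Lemma 3 and take expectations:
$$\frac{K^2}{32}\,\mathrm E\big[\lambda_\iota(X_{t_1})\mathbf 1_{\mathcal G}\big]\le\mathcal L\big(v\mapsto\mathrm E\|B_{t_1v}\|^2\big)+\frac C{t_1}\int_0^{t_1}\mathrm ER_s\,ds.$$
Now $\mathrm E\|B_s\|^2=\mathrm E\|B_0\|^2+\mathrm E\|B_s-B_0\|^2$, and $\mathcal L$ vanishes on constants. Thus (13) and (16) yield
$$\mathrm E\big[\lambda_\iota(X_{t_1})\mathbf 1_{\mathcal G}\big]\le C\beta^4M/K^2.\tag{17}$$

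*Part V (comparison with the entropy).* The coupling of Lemma 2 gives $\Pr(|Y|<\frac34\sqrt K)\le C\beta/K$. By (10) and (14), $\mathrm E|Y-b_\iota|^2\le CK/\beta$. Hence $\Pr(\mathcal G)\ge1-C/\beta$.

The nonnegative variable $-\log\lambda_\iota(X_{t_1})$ has mean $\mathrm EH(Z)$, which is at most $C\beta$ by (7). Jensen's inequality conditional on $\mathcal G$, followed by (7), gives
$$\mathrm E\big[\lambda_\iota(X_{t_1})\mathbf 1_{\mathcal G}\big]\ge\Pr(\mathcal G)\,e^{-\mathrm EH/\Pr(\mathcal G)}\ge c\,e^{-\mathrm EH}\ge\frac{c\sqrt K}{\beta\kappa}.$$
Comparing with (17), we obtain $\kappa\ge cK^{5/2}/(\beta^5M)$. ∎

## V. Proofs of the Proposition and Lemmas

*Proof of Proposition 1.* Round the coordinates of $z$ independently and without bias to neighboring even integers. Each error has variance at most 1. So the expected value of $(z-z')^TQ(z-z')$ is at most $\operatorname{tr}Q$, which proves the first claim.

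For the second claim, put $d=\dim W$. By scaling, it suffices to treat positive semidefinite $Q\in I+W$. These matrices lie in a $d$-dimensional ball of radius $K$, so they contain a $1/K$-net of size at most $(3K^3)^d$. For each net point $Q_0$ put $A=Q_0+I/K$. Every $Q$ satisfies $Q\preceq A$ for one such $A$.

We have $\operatorname{tr}A=K+1$, and hence $|A|\le e$. The ellipsoid
$$\{x:x^TAx\le K(1-1/K)^2\}$$
therefore has volume at least $v_K/7$. It lies in the ball of radius $K$.

On the torus of side $3K$, translate these ellipsoids to all points of the grid of mesh $K^{-2}$. This gives at most $(3K^3)^{K+d}$ sets. Independent uniform points, $\varrho$ per unit volume, miss a given set with probability at most $e^{-\varrho v_K/7}$. So some configuration with $\varrho\le C(K+d)(\log K)/v_K$ meets them all.

Every $z$ is within $1/\sqrt K$ of a grid point in the norm defined by $A$. The periodic extension of the configuration thus contains a point $z'$ with $(z-z')^TA(z-z')\le K$. This gives (2) with $r_0=K$. ∎

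*Proof of Lemma 1.* On probability vectors with finite second moment, define
$$F_z(\lambda)=\sum_i\lambda_ig_i(z)+\tfrac14\|P_W\Gamma\|+\tfrac32|\mu-z|^2-H/\beta.$$

We first show that $\inf F_z\le0$. Put $v_i=z_i-z$, and consider the convex function
$$h(g,\Sigma,v)=g+\tfrac14\|\Sigma\|+2|v|^2\quad\text{on }\mathbb R\times W\times\mathbb R^K.$$
Its value at $\sum_i\lambda_i\big(g_i,P_W(v_iv_i^T),v_i\big)$ is at least $F_z(\lambda)$. Suppose $h\ge\delta>0$ on the convex hull of these triples. By separation, $h$ has an affine minorant that is at least $\delta$ on the hull. Every affine minorant has the form $g+\frac12V\cdot\Sigma-y\cdot v-\gamma$, with $V\in W$, $\|V\|\le\frac12$ and $\gamma\ge0$. Thus
$$\tfrac12v_i^T(I+V)v_i-y\cdot v_i>\ell_i\quad\text{for all }i.$$
Completing the square contradicts (3) at the point $z+(I+V)^{-1}y$.

Next, write
$$F_z=\Phi+|\mu|^2-H/\beta-4z\cdot\mu+2|z|^2,$$
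where
$$\Phi(\lambda)=\max_{V\in W,\ \|V\|\le1/2}\Big[\tfrac12\sum_i\lambda_iz_i^T(I+V)z_i+\tfrac12\mu^T(I-V)\mu\Big]-\sum_i\lambda_i\ell_i.$$
The function $\Phi$ is convex and does not depend on $z$.

Gibbs' inequality gives $H\le\sum_i\lambda_ig_i+\log S$, so a minimizing sequence has bounded second moments. A subsequence converges in total variation. Along it $\mu$ converges. So does $H$, because $-\lambda_i\log\lambda_i\le\lambda_i|z_i|+e^{-|z_i|}$. By Fatou's lemma the limit is a minimizer $\lambda=\lambda(z)$.

For any competitor $\lambda'$, put $\lambda^\epsilon=(1-\epsilon)\lambda+\epsilon\lambda'$. We have
$$H(\lambda^\epsilon)\ge(1-\epsilon)H(\lambda)+\epsilon H(\lambda')+\epsilon D(\lambda'\|\lambda^\epsilon).$$
Insert this in $F_z(\lambda^\epsilon)\ge F_z(\lambda)$, use the convexity of $\Phi$, and let $\epsilon\to0$. The result is
$$F_z(\lambda')-F_z(\lambda)\ge|\mu'-\mu|^2+D(\lambda'\|\lambda)/\beta.\tag{18}$$
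This gives uniqueness, and hence equivariance. Taking $\lambda'$ to be a point mass gives positivity. Adding (18) for the minimizers $\lambda,\lambda'$ at $z,z'$ gives
$$2|\mu'-\mu|^2+\frac{D(\lambda'\|\lambda)+D(\lambda\|\lambda')}\beta\le4(z'-z)\cdot(\mu'-\mu),$$
which implies (6).

From $F_z(\lambda)\le0$ we get $\sum_i\lambda_ig_i\le H/\beta$. Gibbs' inequality then gives $H\le2\log S$. Since $g_i\ge-\log S$ for all $i$, the rest of (5) follows from $F_z(\lambda)\le0$.

Finally, let $S'=\sum_ie^{-g_i-|g_i|/\beta}$. Gibbs' inequality gives
$$H\le\sum_i\lambda_i(g_i+|g_i|/\beta)+\log S'\le C\beta^{-1}\log S+\log S'.$$
The density of $|G|^2/2$ is at most $C/\sqrt K$, so $\mathrm ES'(Z)\le C\beta\kappa/\sqrt K$. Jensen's inequality and (4) yield (7). ∎

*Proof of Lemma 2.* By joint convexity of relative entropy, (6) also holds for $\nu(t,\cdot)$. Its left side is the sum of the nonnegative terms $(\nu_i-\nu_i')(\log\nu_i-\log\nu_i')$. Let $z'\to z$ along a line and apply Fatou's lemma. This gives (8).

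Let $\phi_v$ be the density of $N(0,vI)$. We use two standard facts.

- *De Bruijn's identity* (see [14]). If $D(f\|\phi_1)<\infty$ and $f_t=f*\phi_t$, then $D(f_t\|\phi_{1+t})\le D(f\|\phi_1)$. For $t>0$ the left side has derivative $-\frac12\int f_t|\nabla\log(f_t/\phi_{1+t})|^2$.
- *Talagrand's inequality* [15]. A random vector with density $f$ can be coupled with $\sqrt v\,G$ at mean squared distance at most $2vD(f\|\phi_v)$.

Let $k$ range over the centers in one period. By equivariance, the class of $\iota$ and the vector $Y$ have joint density $\omega^{-1}\nu_k(t,z_k-y)$. This density evolves by convolution with $\phi_t$. Compare it with $w_k\phi_{1+t}(y)$, where $w_k$ is the probability vector proportional to $e^{\ell_k}$. At $t=0$, by (5), the relative entropy is
$$\mathrm E\Big[\sum_i\lambda_ig_i-H\Big]+\log\kappa\le3\beta.$$
De Bruijn's identity, applied to each class, shows that it stays below $3\beta$ and has derivative $-\mathcal E(t)/2$. Since it is nonnegative, (9) follows. Discarding the class and applying Talagrand's inequality gives the coupling. ∎

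*Proof of Lemma 3.* Put $\mathcal R=\int_0^1(f-f'/r)^2dv$, which we may assume finite.

If $r\ge8$, expanding the square gives $\mathcal R\ge\int f^2-f(1)^2/8$. Hence
$$\mathcal L(f^2)\ge f(1)^2-4\int f^2\ge\tfrac12f(1)^2-4\mathcal R.$$

If $r\le-8$, integration by parts gives
$$\mathcal R\ge\int v\Big(f^2+\frac{(f^2)'}{|r|}\Big)dv\ge\int\big(v-\tfrac13\big)f^2dv.$$
Hence $\mathcal L(f^2)\ge-6\mathcal R$.

If $|r|<8$, variation of constants gives $\sup_v|f(v)-f(0)e^{rv}|\le e^8|r|\sqrt{\mathcal R}$. For smooth $h$, two integrations by parts give $\mathcal Lh=\int v^2(1-v)h''dv$. In particular $\mathcal L(e^{2rv})\ge cr^2$. Therefore
$$\mathcal L(f^2)\ge cr^2f(0)^2-C|rf(0)|\sqrt{\mathcal R}-C\mathcal R\ge-C\mathcal R.\qquad∎$$

## VI. Application to Mixture Families

We now give a family for which every code on the bundle produces a $W$-cover.

Let $\mathcal X$ be the closed ball of radius $3\sqrt K$ in $\mathbb R^K$. Let $q_0$ be a centered isotropic normal density restricted to $\mathcal X$ and renormalized, with its variance chosen so that $\int xx^Tq_0(x)dx=I$. For small $\epsilon>0$, put $q_j(x)=q_0(x)(1+\epsilon x_j)$ for $1\le j\le K$. Fix $0<\tau<1/(K+1)$. The mixture family of [1] with these components is
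$$p_\theta(x)=\sum_{j=0}^K\theta_jq_j(x)=q_0(x)(1+\epsilon\,\theta\cdot x),\qquad\Theta=\{\theta:\theta_0,\dots,\theta_K\ge\tau\},\tag{19}$$
where $\theta=(\theta_1,\dots,\theta_K)$ and $\theta_0=1-\sum_{j\ge1}\theta_j$. Assumption 1 holds with $\Theta^+$ the whole simplex.

**Theorem 3.** If $\epsilon$ is small enough, depending only on $K$, then for the family (19), all $\alpha\ge1$ and all $0\le m\le N$,
$$\liminf_{n\to\infty}\Delta_n(m)\ \ge\ \tfrac52\log K-\tfrac12\log(m+K^{4/3})-5\log\log K-C.$$

*Proof.* Use the parameter $\eta=\epsilon\theta$, so that $|\eta|\le\epsilon$. This changes neither $V$ nor $\int|J|^{1/2}$. In this proof the constants in $O(\cdot)$ may depend on $K$.

The function
$$J(\eta)=\int\frac{xx^T}{1+\eta\cdot x}\,q_0(x)dx$$
is smooth and even, with $J(0)=I$. Hence $J=I+O(\epsilon^2)$, and the derivative of $J^{-1/2}$ is $O(\epsilon)$.

At $\eta=0$, the statistic $\xi\cdot V=x^T\xi x-\operatorname{tr}\xi$ has positive variance for every nonzero $\xi\in\mathbb S$. By compactness and convexity, there is a $\gamma>0$ depending only on $K$ such that, for all small $\epsilon$,
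$$\psi_\eta(\xi)\ge\gamma\min(\|\xi\|^2,\|\xi\|).\tag{20}$$

Take a code of tilt rank at most $m$ and regret less than $R$. Let $W$ be the orthogonal complement of its tilts.

*Part I (strings on which the tilts do not help).* Fix an interior $\eta$ and a matrix $V\in W$ of spectral norm at most $\frac12$. Put
$$J_V=J(\eta)^{1/2}(I+V)J(\eta)^{1/2},\qquad k=\lfloor n/2K\rfloor.$$
Let $y_1,\dots,y_n$ consist of $k$ copies of each column of each of the matrices $\pm\sqrt{n/2k}\,J_V^{1/2}$, padded with zeros. This list is symmetric under $y\mapsto-y$, and $\frac1n\sum_ty_ty_t^T=J_V$.

For large $n$ and small $\epsilon$ we have $|y_t|\le2\sqrt K$. So $x_t=y_t/(1-\eta\cdot y_t)$ belongs to $\mathcal X$. For any other parameter $\eta+h$,
$$p_{\eta+h}(x_t)/p_\eta(x_t)=1+h\cdot y_t.$$
By the symmetry of the list,
$$\log\frac{p_\eta(x^n)}{p_{\eta+h}(x^n)}=-\frac12\sum_t\log\big(1-(h\cdot y_t)^2\big)\ge\frac n2h^TJ_Vh.$$
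Thus $\eta$ is the maximum likelihood estimate. The same symmetry gives
$$\hat J(\eta+h;x^n)=\frac1n\sum_t\frac{y_ty_t^T}{(1+h\cdot y_t)^2}=J_V+O(|h|^2).$$
Since $|h|\le2\epsilon$, it follows that $V(\eta+h;x^n)=V+O(\epsilon|h|)$.

Every tilt $\xi$ of the code is orthogonal to $V$. By (20), whatever the size of $\xi$,
$$\xi\cdot V(\eta+h;x^n)-\psi_{\eta+h}(\xi)\le O(\epsilon^2|h|^2).$$
We can therefore fix $\epsilon$, depending only on $K$, so that $|J|^{1/2}\le2$ and
$$\log\frac{p_\eta(x^n)}{\bar p_{\eta+h,\xi}(x^n)}\ge\frac n2\Big(1-\frac1K\Big)h^T(I+V)h.\tag{21}$$

*Part II (from the code to a cover).* Rescale by $z=\sqrt{(1-1/K)n/\alpha}\;\eta$. Let $\Omega_n$ be the image of the interior of the parameter set, and let $z_i$ be the images of the base points. Put $\ell_i=R/\alpha-L_i$. By (21), condition (3) holds for every $z\in\Omega_n$. Moreover,
$$\sum_ie^{\ell_i}\le e^{R/\alpha},\qquad\operatorname{vol}\Omega_n\ge\tfrac14(n/\alpha)^{K/2}\int_\Theta|J|^{1/2}d\theta.\tag{22}$$
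Discard the centers with $\ell_i<0$. Finitely many remain.

A center of level $\ell$ serves only points within distance $2\sqrt\ell$. If $\ell>4K$, cover that ball by at most $(1+4\sqrt{\ell/K})^K$ balls of radius $\sqrt K$. Replace the center by their centers, each with level $K$. This preserves (3). It does not increase $\sum_ie^{\ell_i}$, since $e(1+4\sqrt x)\le e^x$ for $x\ge4$. Now all levels lie in $[0,4K]$, and each center serves only points within distance $4\sqrt K$.

Place cubes of side $n^{1/4}$ inside $\Omega_n$, separated by gaps of width $9\sqrt K$. They can be chosen to fill a fraction $1-o(1)$ of its volume. Each center serves at most one cube. Take the cube whose serving centers have the least total $\sum e^{\ell_i}$, and repeat it periodically with those centers. The result is a $W$-cover with
$$\kappa\le(1+o(1))\,(2\pi)^{K/2}e^{R/\alpha}/\operatorname{vol}\Omega_n.$$
By (22), the overhead corresponding to $R$ is at least $\log\kappa-\log4-o(1)$, uniformly over the codes. Theorem 2 completes the proof. ∎

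*Remark.* For $m=0$ we may take $V=I/2$ in Part I. Then $\sum_ie^{\ell_i-3|z-z_i|^2/4}\ge1$ on $\Omega_n$. Integrating and using (22) gives $\Delta_n(0)\ge\frac K2\log\frac32-\log4$ for large $n$. So for this family, the first tilt lowers the least overhead from order at least $K$ to order $\log K$.

Comparing Theorem 3 with Theorem 1(b) at $m=N$ gives the number of tilts needed to match the full bundle.

**Corollary 1.** For the family of Theorem 3 and any $b\ge0$, if
$$\liminf_{n\to\infty}\big(\Delta_n(m)-\Delta_n(N)\big)\le b,$$
then
$$m\ \ge\ c\,e^{-2b}\frac{K^2}{\log^{12}K}-K^{4/3}.$$

## VII. Concluding Remarks

Under Assumption 1, the regret bound of [1] needs only one tilt, of order $1/n$. The best regret available on the same bundle can need $K^2$ independent tilts up to a polylogarithmic factor, even for a mixture family.

The lower bound has two limits of scope. It concerns codewords in the bundle of [1], and it counts the linear span of their tilts. A curved set of tilts, such as the matrices $vv^T$, can have few parameters and full span. Also, the constants and the powers of $\log K$ have not been optimized, so the separation is established only for very large $K$.

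For the family (19) with a single tilt, our bounds on the coefficient of $\log K$ are $11/6$ and $5/2$. Its exact value remains open.
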